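\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\rP{\mathbb{P}}
\def\cE{\mathbb{E}}
\def\P{{\mathcal P}}
\def\sX{{\mathsf X}}
\def\sY{{\mathsf Y}}
\def\sU{{\mathsf U}}
\def\sE{{\mathsf E}}
\def\by{{\bf y}}
\def\bu{{\bf u}}
\def\bt{{\bf t}}
\def\ac{{\rm ac}}
\def\sg{{\rm s}}
\def\Lip{\mathop{\rm Lip}}
\allowdisplaybreaks

\begin{document}

\title[Common Information and Undominated Channels]{Common Information Can Destroy Optimal Policies in Static Teams with Two Undominated Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask how far the conditions on the private channels can be weakened in Saldi's existence theorem for static teams with common information. Fix the law of the state and the channels. Call an observation singular if it comes from the part of its channel that is singular with respect to the output law. Suppose that the agents measure functions of the state that have pairwise joint densities. We prove that an optimal policy exists for every common signal and every nonnegative cost that is inf-compact in the actions if and only if, almost surely, at most one observation is singular. The main step is a counterexample built on the given channels: if the condition fails, then a single common signal destroys existence for an open set of bounded Lipschitz costs with binary actions. We also prove a lower bound on the worst-case loss of a coordinator who uses finitely many prescriptions. If every agent has at least two actions, this bound is positive as soon as one observation can be singular.
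\end{abstract}
\maketitle

\section{Introduction}

A team is a group of agents who minimize one expected cost while acting on different information. The subject goes back to Marschak \cite{Mar55} and Radner \cite{Rad62}, and Witsenhausen \cite{Wit68} showed how strongly its problems depend on the information structure; see \cite{SaYu22} for a survey. With a continuum of observations, even the existence of an optimal policy is delicate. The limit of a minimizing sequence may correlate the actions in a way that no policy can.

The standard way to exclude this is an absolute continuity condition on the observations. Such conditions are used for teams in \cite{GuYuBaLa15,Sal20,Yuk20} and for Bayesian games in \cite{MiWe85,Bal88,EiHa23}. They fail when the agents share a continuous observation. Saldi \cite{Sal23} treated that case by the common information approach of \cite{NaMaTe13}. In his model all agents see a common signal $x_0$, whose joint law with the state $x$ is arbitrary, and Agent~$i$ also sees the output of a private channel $W_i(\,\cdot\,|x)$. His existence result \cite[Theorem 5]{Sal23} requires every private channel to be dominated by a reference measure and continuous in total variation.

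Domination enters that proof through the topology on policies, so one may hope to remove it by choosing a better topology. Without a common signal it is far from necessary. For example, agents who measure independent coordinates of the state have independent observations, and then no condition on the channels is needed \cite{Yuk20}. We show that common information changes this.

Fix the law of the state, and split each channel into an absolutely continuous part and a singular part with respect to its output law. Let $\sigma$ be the random number of agents whose observation comes from the singular part. The hypotheses of \cite{Sal23} imply that $\sigma=0$ almost surely. Our results are as follows.
\begin{itemize}
\item[(1)] Suppose that the agents measure functions of the state that have pairwise joint densities (Assumption~\ref{as1}), and that $\sigma\geq2$ with positive probability. Then there is a common signal under which an open set of bounded Lipschitz costs $c(x,u_1,\ldots,u_N)$, with binary actions, has no optimal policy (Theorem~\ref{thm-no}). This is the main result.
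\item[(2)] If $\sigma\leq1$ almost surely, then an optimal policy exists for every common signal and every nonnegative measurable cost that is inf-compact in the actions (Theorem~\ref{thm-yes}). Hence the threshold in (1) is exact.
\item[(3)] Let each agent have finitely many actions, and at least two. Consider lower semi-continuous costs in $[0,1]$ that do not depend on the private observations. The loss of a coordinator restricted to $n$ prescriptions tends to zero, uniformly over common signals and costs, if and only if $\sigma=0$ almost surely (Theorem~\ref{thm-menu}). This concerns the discretization proposed in \cite[Remark 2]{Sal23}.
\end{itemize}
For instance, let the state have a density on $\R^N$, and let Agent~$i$ observe its $i$th coordinate in independent additive noise. Then existence holds for all common signals and all costs as in (2) exactly when at most one noise law fails to have a density. Two singular components, of any kind and any positive mass, are enough to destroy it.

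Earlier negative results are of a different type. The examples in \cite{GuYuBaLa15} and \cite[Theorem 2.7]{YuSa17} show that weak limits need not respect the information structure, and \cite{Yuk20} gives a particular team without an optimal policy. Simon \cite{Sim03} and Hellman \cite{Hel14} constructed games without measurable equilibria. Hellman and Levy \cite{HeLe17} obtained such a game for every non-smooth common knowledge relation, by choosing the beliefs and payoffs. In our problem the state law and the private channels are given, and only the common signal and the cost may be chosen. To our knowledge, neither the necessity of domination in this setting nor the failure of existence on an open set of Lipschitz team costs has been shown before.

The construction uses several known ideas. The underlying obstruction is that the parity of an infinite bit string is not measurable, in the spirit of \cite{Sim03,Hel14,HeLe17}. We combine it with the sign rule of the CHSH game \cite{CHSH69}. A public message can carry private messages when private information serves as a key \cite{LeSo97,KuMiYa26}. In those papers the sender knows the keys, whereas our common signal does not see the channel noise. We overcome this with a random coding lemma, which is related to the theorem of Burgess and Mauldin \cite{BuMa81} on perfect families of orthogonal measures (see also \cite{MaPrWe83}). The remaining difficulty is that the absolutely continuous parts of the channels may carry nearly all the mass, and they leak information about the messages. We control this leak with a stability estimate for the parity problem, which also yields the open set of costs.

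\subsection{Notation and Conventions}

All underlying spaces are Polish, and measurable means Borel unless a completion is implicit in an almost everywhere statement. The set of probability measures on $\sE$ is $\P(\sE)$. A channel is a stochastic kernel. It is \emph{dominated} if all its output laws are absolutely continuous with respect to one $\sigma$-finite measure. The total variation norm is normalized to agree with the $L_1$-norm of densities.

For a real function $g$ on a metric space, $\Lip(g)$ is its Lipschitz constant and $\|g\|_{BL}\triangleq\|g\|_\infty+\Lip(g)$. This norm is submultiplicative. We write $\T=\R/\mathbb{Z}$, and $|D|$ is the Lebesgue measure of a subset $D$ of $\T$ or $\T^2$. Products of metric spaces carry the maximum metric.

We use the following fact without further comment. A probability measure that has a density with respect to a product of $\sigma$-finite measures also has one with respect to the product of its own marginals. Indeed, the joint density vanishes almost everywhere on the set where a marginal density vanishes.

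\section{Static Teams with Common Information}

There are $N\geq2$ agents. The state $x$ has law $\mu$ on $\sX$, and we fix a compatible metric on $\sX$. Agent~$i$ has a channel $W_i$ from $\sX$ to $\sY_i$ and an action space $\sU_i$. Set $\sY=\prod_i\sY_i$ and $\sU=\prod_i\sU_i$, with elements $\by$ and $\bu$.

A \emph{common signal} consists of a space $\sX_0$ and a law $\rP$ on $\sX\times\sX_0$ with first marginal $\mu$. Its second marginal is denoted by $\mu_0$. As in \cite{Sal23}, the law of $(x,x_0,\by)$ is
\[
\rP(dx,dx_0)\prod_{i=1}^N W_i(dy_i|x).
\]
A policy $\underline\gamma=(\gamma_1,\ldots,\gamma_N)$ consists of stochastic kernels $\gamma_i$ from $\sX_0\times\sY_i$ to $\sU_i$, and the agents randomize independently. Its cost is
\[
J(\underline\gamma)\triangleq\cE[c(x,x_0,\by,\bu)].
\]
A policy is \emph{optimal} if it attains $J^*\triangleq\inf J$.

\begin{definition}
A cost $c:\sX\times\sX_0\times\sY\times\sU\to[0,\infty)$ is \emph{admissible} if it is measurable and $\{\bu:c(x,x_0,\by,\bu)\leq r\}$ is compact for all $x,x_0,\by$ and $r$.
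\end{definition}

The costs covered by \cite[Theorem 5]{Sal23} are admissible.

Let $V$ be a channel from $\sE$ to $\sE'$ and let $\nu\in\P(\sE')$. We write
\[
V(\,\cdot\,|e)=V^\ac(\,\cdot\,|e)+V^\sg(\,\cdot\,|e)
\]
for the Lebesgue decomposition with respect to $\nu$. The mass of $V^\sg(\,\cdot\,|e)$ is measurable in $e$, since it equals $\lim_k\sup_B[V(B|e)-k\nu(B)]$, where $B$ runs over a countable generating algebra.

\begin{lemma}\label{lem-dec}
Let $m\in\P(\sE)$. There are a $\sigma$-compact set $S\subset\sE\times\sE'$ with $(m\otimes\nu)(S)=0$ and a measurable $q\geq0$ such that, for $m$-a.e.\ $e$,
\[
V^\sg(dy|e)=1_S(e,y)\,V(dy|e),\qquad V^\ac(dy|e)=q(y,e)\,\nu(dy).
\]
In particular, $e\mapsto V^\ac(\,\cdot\,|e)$ agrees $m$-a.e.\ with a measurable map into the separable space $L_1(\nu)$.
\end{lemma}

\begin{proof}
Decompose $m(de)V(dy|e)$ with respect to $m\otimes\nu$, and let $q$ be the density of the absolutely continuous part. By inner regularity, the singular part is carried by a $\sigma$-compact $m\otimes\nu$-null set $S$. Testing on a countable generating algebra gives $1_{S^c}(e,y)V(dy|e)=q(y,e)\nu(dy)$ for $m$-a.e.\ $e$. By Fubini's theorem, almost every section of $S$ is $\nu$-null.
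\end{proof}

Let $\mu_i\triangleq\int W_i(\,\cdot\,|x)\,\mu(dx)$ be the law of $y_i$. Apply Lemma~\ref{lem-dec} to $W_i$ with $m=\mu$ and $\nu=\mu_i$ to obtain $S_i$ and $q_i$.

\begin{definition}
The observation $y_i$ is \emph{singular} if $(x,y_i)\in S_i$. We set
\[
\sigma\triangleq\sum_{i=1}^N1_{S_i}(x,y_i),\qquad s_i(x)\triangleq W_i^\sg(\sY_i|x).
\]
\end{definition}

Given $x$, the variable $\sigma$ is a sum of independent Bernoulli variables with means $s_i(x)$. Its law therefore depends only on $\mu$ and the channels. We have $\sigma\leq1$ a.s.\ if and only if $s_is_j=0$ $\mu$-a.e.\ for all $i\neq j$. If $W_i$ is dominated, then $s_i=0$ $\mu$-a.e.

The next assumption is needed only for the non-existence result and the equivalences that follow from it.

\begin{assumption}\label{as1}
There are measurable maps $h_i:\sX\to\sE_i$ and channels $V_i$ from $\sE_i$ to $\sY_i$ such that $W_i(\,\cdot\,|x)=V_i(\,\cdot\,|h_i(x))$. For $i\neq j$, the law of $(h_i(x),h_j(x))$ is absolutely continuous with respect to the product of its marginals.
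\end{assumption}

The assumption places no restriction on the channels $V_i$.

\section{A Parity Problem with an Unattained Infimum}\label{sec-parity}

In this section we study a two-agent problem that will later be embedded in the given team. Let
\[
\Omega\triangleq\{0,1\}\times\{0,1\}\times\{0,1\}^{\mathbb N},
\]
with elements $t=(a,b,w)$, where $w=(w_1,w_2,\ldots)$, and with the fair coin measure $dt$. For $t\neq t'$, put $d(t,t')=1$ if $(a,b)\neq(a',b')$. Otherwise put $d(t,t')=4^{-n}$, where $n$ is the first index with $w_n\neq w_n'$. Let $\tau_n$ be the map that flips $w_n$. It is a measure preserving isometry.

Define the law $\pi$ of a pair $\bt=(t_1,t_2)\in\Omega^2$ as follows. Draw independently four fair bits $a_1,a_2,b_1,b_2$, a uniform string $w$, and an index that equals $n\geq1$ with probability $2^{-n}$. Set
\[
t_1=(a_1,b_1,w),\qquad
t_2=\begin{cases}(a_2,b_2,w)&\text{if }b_1b_2=0,\\(a_2,b_2,\tau_nw)&\text{if }b_1b_2=1.\end{cases}
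\]
The law $\pi$ is symmetric and has uniform marginals. The sign
\[
\theta(\bt)\triangleq(-1)^{a_1+a_2+b_1b_2}
\]
satisfies
\begin{equation}\label{eq-theta}
\cE_\pi[\theta\,|\,t_1]=\cE_\pi[\theta\,|\,t_2]=0,\qquad\|\theta\|_{BL}\leq3.
\end{equation}
For measurable $f_1,f_2:\Omega\to[-1,1]$, define
\[
L(f_1,f_2)\triangleq\cE_\pi\bigl[1-\theta(\bt)f_1(t_1)f_2(t_2)\bigr].
\]

\begin{lemma}\label{lem-parity}
Let $f_1,f_2:\Omega\to[-1,1]$ be measurable.
\begin{itemize}
\item[(a)] For $\chi_k(t)\triangleq(-1)^{a+w_1+\cdots+w_k}$, we have $L(\chi_k,\chi_k)=2^{-k-1}$.
\item[(b)] For every Lipschitz $G:\Omega^2\to\R$ and $i=1,2$,
\[
\bigl|\cE_\pi[G(\bt)f_i(t_i)]\bigr|\leq64\,\|G\|_{BL}\,L(f_1,f_2).
\]
\item[(c)] $L(f_1,f_2)>0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a): The product $\theta\chi_k(t_1)\chi_k(t_2)$ is $-1$ if $b_1b_2=1$ and the flipped index exceeds $k$, and it is $1$ otherwise. The first event has probability $2^{-k-2}$.

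(b): Write $L=L(f_1,f_2)$ and $f_i^{ab}(w)\triangleq(-1)^af_i(a,b,w)$. For $r,r'\in[-1,1]$ we have $|r-r'|\leq1-rr'$. The integrand in $L$ is nonnegative, so we may restrict it to given values of the four bits and, in the second line below, of the index. This gives
\begin{align}
\|f_1^{ab}-f_2^{a'b'}\|_1&\leq16L\qquad\text{if }bb'=0,\label{eq-same}\\
\|f_1^{01}+f_2^{01}\circ\tau_n\|_1&\leq16\cdot2^nL.\label{eq-flip}
\end{align}
Any two of the eight functions $f_i^{ab}$ are linked by at most three inequalities of the form \eqref{eq-same}, so their distance is at most $48L$. By \eqref{eq-flip}, each such function $f$ satisfies
\[
\|f+f\circ\tau_n\|_1\leq(96+16\cdot2^n)L\leq2^{n+6}L.
\]
Hence, if $H:\Omega\to\R$ is bounded and measurable and $H\circ\tau_n=H$, then
\begin{equation}\label{eq-inv}
\Bigl|\int Hf_i\,dt\Bigr|=\frac12\Bigl|\int H\,(f_i+f_i\circ\tau_n)\,dt\Bigr|\leq2^{n+5}L\,\|H\|_\infty.
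\end{equation}

By symmetry we may take $i=1$. Let $H(t)\triangleq\cE_\pi[G\,|\,t_1=t]$, computed by averaging over $a_2$, $b_2$ and the index. Then $\|H\|_\infty\leq\|G\|_\infty$. Since the flips are isometries,
\[
|H(t)-H(t')|\leq\Lip(G)\,d(t,t')\qquad\text{whenever }(a,b)=(a',b').
\]
Let $H_n(t)$ be the value of $H$ after $w_n,w_{n+1},\ldots$ are replaced by zeros. Then $H_n\to H$ uniformly, and $H_1$ is $\tau_1$-invariant. The difference $H_{n+1}-H_n$ is $\tau_{n+1}$-invariant and is bounded by $4^{-n}\Lip(G)$. By \eqref{eq-inv},
\[
\Bigl|\int Hf_1\,dt\Bigr|\leq64L\|G\|_\infty+\sum_{n\geq1}2^{n+6}4^{-n}L\Lip(G)=64\,\|G\|_{BL}\,L.
\]

(c): If $L=0$, then by (b) the integral of $f_1$ over every cylinder set is zero. Thus $f_1=0$ a.e., which gives $L=1$, a contradiction.
\end{proof}

\subsection{Stability under Lipschitz Perturbations}

The bound in Lemma~\ref{lem-parity}(b) is linear in $L$. A small Lipschitz reward therefore cannot pay for the loss incurred in collecting it. In the next lemma, $p_i$ will be the probability that Agent~$i$ has a singular observation, and $g_i$ the contribution of the other observations to its mean action.

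\begin{lemma}\label{lem-stable}
Let $0<\kappa\leq1$ and $\eta\triangleq10^{-4}\kappa^2$. For $i=1,2$, let $p_i:\Omega\to[\kappa,1]$ and $g_i:\Omega\to[-1,1]$ have Lipschitz constants at most $\eta$. Let $\Psi_0,\Psi_1,\Psi_2,\Psi_{12}:\Omega^2\to\R$ have $BL$-norms at most $\eta$. For measurable $f_1,f_2:\Omega\to[-1,1]$, put $F_i\triangleq(p_if_i+g_i)(t_i)$ and
\[
C(f_1,f_2)\triangleq\cE_\pi\bigl[2+\Psi_0+\Psi_1F_1+\Psi_2F_2+(\Psi_{12}-\theta)F_1F_2\bigr].
\]
Then there is a number $C_*$, independent of $(f_1,f_2)$, such that
\[
\frac{\kappa^2}{4}\,L(f_1,f_2)\leq C(f_1,f_2)-C_*\leq3\,L(f_1,f_2).
\]
In particular, $\lim_kC(\chi_k,\chi_k)=C_*<C(f_1,f_2)$ for all $(f_1,f_2)$.
\end{lemma}

\begin{proof}
We regard $p_i,g_i,f_i$ as functions of $t_i$. Fix a point $o\in\Omega$. For $\{i,j\}=\{1,2\}$, set
\[
B\triangleq(1-\theta\Psi_{12})\,p_1p_2,\qquad
G_i\triangleq p_i\bigl[\Psi_i+\Psi_{12}\,g_j-\theta\,(g_j-g_j(o))\bigr].
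\]
By \eqref{eq-theta}, $\cE_\pi[\theta p_if_i]=0$. Expanding the products therefore gives
\[
C(f_1,f_2)=C_*+\cE_\pi[B(1-\theta f_1f_2)]+\cE_\pi[G_1f_1]+\cE_\pi[G_2f_2],
\]
where
\[
C_*\triangleq\cE_\pi\bigl[2+\Psi_0+\Psi_1g_1+\Psi_2g_2+(\Psi_{12}-\theta)g_1g_2-B\bigr].
\]
We have $\kappa^2/2\leq B\leq2$. Also $\|p_i\|_{BL}\leq2$, $\|g_j\|_{BL}\leq2$ and, as $\Omega$ has diameter one, $\|g_j-g_j(o)\|_{BL}\leq2\eta$. Hence
\[
\|G_i\|_{BL}\leq2(\eta+2\eta+6\eta)=18\eta.
\]
By Lemma~\ref{lem-parity}(b), the two linear terms together have absolute value at most $2304\,\eta L\leq\kappa^2L/4$. This proves both inequalities. The last statement follows from Lemma~\ref{lem-parity}(a) and (c).
\end{proof}

\section{Exact Decoding over the Singular Part of a Channel}

We next show that the singular part of a channel can carry a whole element of $\Omega$ without error. The receiver can also tell whether its observation came from that part. List the bits of $t=(a,b,w)$ as
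\[
(t(1),t(2),t(3),\ldots)=(a,b,w_1,\ldots).
\]
The symbol $\bot$ denotes an erasure.

\begin{lemma}\label{lem-code}
Let $V$ be a channel from $\T$ to $\sE$. Let $\nu\in\P(\sE)$ satisfy $\int V(\,\cdot\,|\xi)\,d\xi\ll\nu$, and decompose $V$ with respect to $\nu$. Given positive numbers $\bar\varepsilon_n$, there are numbers
\[
0<\alpha_n\leq\bar\varepsilon_n,\qquad\alpha_1\leq1/8,\qquad\alpha_{n+1}\leq\alpha_n/4,
\]
and a measurable map $\delta:\T\times\sE\to\Omega\cup\{\bot\}$ with the following property. Put $\zeta(t)\triangleq\sum_nt(n)\alpha_n$. Then, for a.e.\ $(z,t)\in\T\times\Omega$,
\begin{align*}
\delta(z,y)&=t&&\text{for }V^\sg(\,\cdot\,|z+\zeta(t))\text{-a.e. }y,\\
\delta(z,y)&=\bot&&\text{for }V^\ac(\,\cdot\,|z+\zeta(t))\text{-a.e. }y.
\end{align*}
The map $\zeta:\Omega\to\T$ is continuous and injective.
\end{lemma}

\begin{proof}
Take $S$ from Lemma~\ref{lem-dec}, applied with Lebesgue measure on $\T$. Write $S$ as an increasing union of compact sets $S^{(m)}$. Let $\xi$ be uniform on $\T$ and let $y\sim V(\,\cdot\,|\xi)$. Denote by $N_m(y,r)$ the closed $r$-neighborhood of the section $\{\xi':(\xi',y)\in S^{(m)}\}$. This section is compact. It is almost surely Lebesgue null, because the law of $y$ is absolutely continuous with respect to $\nu$. Thus $\cE|N_m(y,r)|\to0$ as $r\downarrow0$.

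Choose $0<\varepsilon_n\leq\bar\varepsilon_n$ recursively so that $\varepsilon_1\leq1/8$ and, for $m\geq1$,
\begin{equation}\label{eq-eps}
\varepsilon_{m+1}\leq\varepsilon_m/8,\qquad\cE|N_m(y,2\varepsilon_{m+1})|\leq6^{-m}.
\end{equation}
Draw the $\alpha_n$ uniformly from $[\varepsilon_n/2,\varepsilon_n]$, independently of each other and of $(\xi,y)$. They satisfy the stated inequalities, which make $\zeta$ continuous and injective.

For $m\geq n$, let $B_{n,m}$ be the event that
\[
\Bigl(\xi+\sum_j\omega_j\alpha_j,\;y\Bigr)\in S^{(m)}\quad\text{for some }\omega\in\{-1,0,1\}^{\mathbb N}\text{ with }\omega_n\neq0.
\]
This event is closed in $(\xi,y,(\alpha_j))$, since $\omega$ ranges over a compact set. On $B_{n,m}$, one of at most $3^m$ points $\xi+\sum_{j\leq m}\omega_j\alpha_j$ with $\omega_n\neq0$ lies in $N_m(y,2\varepsilon_{m+1})$. Given $(\xi,y)$, each of these points has a density bounded by $2/\varepsilon_n$. By \eqref{eq-eps},
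\[
\Pr(B_{n,m})\leq\frac{2}{\varepsilon_n}\,2^{-m}.
\]
The events $B_{n,m}$ increase with $m$, so all of them are null. By Fubini's theorem we can fix the sequence $(\alpha_n)$ so that, for almost every $(\xi,y)$,
\begin{equation}\label{eq-unique}
\bigl(\xi+\zeta(t')-\zeta(t),\,y\bigr)\notin S\qquad\text{for all }t\neq t'.
\end{equation}

Set $\delta(z,y)=\bot$ if no $t'$ satisfies $(z+\zeta(t'),y)\in S$. Otherwise take the least $m$ for which the compact set $\{t':(z+\zeta(t'),y)\in S^{(m)}\}$ is nonempty, and let $\delta(z,y)$ be its lexicographically least element. For each $m$, the pairs $(z,y)$ for which this set meets a given cylinder form a compact set. Hence $\delta$ is measurable.

Fix $t$ and let $z$ be uniform, so that $\xi=z+\zeta(t)$ is uniform. Let $y\sim V(\,\cdot\,|\xi)$. By \eqref{eq-unique}, almost surely $\delta(z,y)=t$ if $(\xi,y)\in S$, and $\delta(z,y)=\bot$ otherwise. Lemma~\ref{lem-dec} and Fubini's theorem complete the proof.
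\end{proof}

\section{Existence and Non-existence of Optimal Policies}

We now embed the parity problem in a team with the given state law and channels.

\begin{theorem}\label{thm-no}
Suppose that Assumption~\ref{as1} holds and $\Pr(\sigma\geq2)>0$. Let $\sU_i=\{-1,1\}$ for all $i$. Then there are a common signal with $\sX_0$ compact, a cost $c^0:\sX\times\sU\to[1,\infty)$ that is bounded and Lipschitz in $x$, and $\eta\in(0,1)$ with the following property. If $c:\sX\times\sU\to\R$ satisfies
\[
\|c(\,\cdot\,,\bu)-c^0(\,\cdot\,,\bu)\|_{BL}\leq\eta\qquad\text{for all }\bu,
\]
then no policy, deterministic or randomized, is optimal for $c$.
\end{theorem}

\begin{proof}
After relabeling the agents, there is $\kappa\in(0,1]$ such that the set $X'\triangleq\{s_1\geq\kappa,\ s_2\geq\kappa\}$ has positive $\mu$-measure. Put $\eta=10^{-4}\kappa^2$.

\smallskip
\emph{Step 1: Coordinates.} For $i=1,2$, let $m_i$ be the law of $h_i(x)$. Decompose $V_i$ with respect to $\mu_i$, and let
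\[
A_i\triangleq\{e\in\sE_i:V_i^\sg(\sY_i|e)\geq\kappa\}.
\]
Then $m_i(A_i)>0$. The measure $m_i$ has no atom in $A_i$, since $m_i(\{e\})V_i(\,\cdot\,|e)\leq\mu_i$. By the isomorphism theorem for atomless standard probability spaces \cite[Theorem 17.41]{Kec95}, we may identify $A_i$ with $\T$ so that the normalized restriction of $m_i$ is Lebesgue measure. Now $V_i$ is a channel from $\T$ to $\sY_i$ whose singular mass is everywhere at least $\kappa$, and $\int V_i(\,\cdot\,|\xi_i)\,d\xi_i\ll\mu_i$. Moreover, $h\triangleq(h_1,h_2)$ maps $X'$ measurably into $\T^2$.

By Lusin's theorem, $h$ is continuous on a compact set $K\subset X'$ with $\mu(K)>0$. By Assumption~\ref{as1}, the image of $\mu|_K$ under $h$ has a Lebesgue density $\rho$. Disintegrate
\[
\mu|_K=\int_{\T^2}R(\,\cdot\,|\xi)\,\rho(\xi)\,d\xi,
\]
where $R(\,\cdot\,|\xi)\in\P(K)$ is carried by $K\cap h^{-1}(\xi)$ for $\rho\,d\xi$-a.e.\ $\xi$. Give $\P(K)$ the Kantorovich metric, that is, the largest difference between integrals of a $1$-Lipschitz function. The map
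\[
\Phi(\xi)\triangleq\bigl(V_1^\ac(\,\cdot\,|\xi_1),\,V_2^\ac(\,\cdot\,|\xi_2),\,R(\,\cdot\,|\xi)\bigr)
\]
takes values in the separable metric space $L_1(\mu_1)\times L_1(\mu_2)\times\P(K)$. By Lemma~\ref{lem-dec} and Lusin's theorem, there are $\beta>0$ and a compact set $D\subset\{\rho\geq\beta\}$ with $|D|>0$ on which $\Phi$ is continuous. We may also require that $R(\,\cdot\,|\xi)$ be carried by $K\cap h^{-1}(\xi)$ for every $\xi\in D$.

\smallskip
\emph{Step 2: The codes.} The map $\Phi$ is uniformly continuous on $D$, and translation is continuous in $L_1(\T^2)$. So we can choose $\bar\varepsilon_n>0$ such that:
\begin{itemize}
\item[(i)] points of $D$ at distance at most $2\bar\varepsilon_n$ have $\Phi$-images at distance at most $\eta4^{-n}$;
\item[(ii)] $|D\setminus(D-v)|\leq8^{-n}|D|/2$ whenever $\|v\|_\infty\leq\bar\varepsilon_n$.
\end{itemize}
Apply Lemma~\ref{lem-code} to $V_i$ with $\nu=\mu_i$ to obtain $\zeta_i$ and $\delta_i$. Put $\zeta(\bt)\triangleq(\zeta_1(t_1),\zeta_2(t_2))$ and
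\[
Z_0\triangleq\{z\in\T^2:z+\zeta(\Omega^2)\subset D\}.
\]
This is a compact subset of $D$. We claim that $|Z_0|\geq|D|/2$. (That a planar set of positive measure contains a product of perfect sets is classical; see \cite{Egg54}.)

Let $\zeta^{(n)}(\bt)$ be the sum of the first $n$ terms in each coordinate, with $\zeta^{(0)}=0$. Suppose that $z\in D\setminus Z_0$. Since $D$ is closed, there are $\bt$ and $n\geq1$ such that
\[
z+\zeta^{(n-1)}(\bt)\in D,\qquad z+\zeta^{(n)}(\bt)\notin D.
\]
For each $n$ there are $4^n$ choices of the relevant bits. By (ii), each choice accounts for a set of points $z$ of measure at most $8^{-n}|D|/2$. Summing over $n$ proves the claim.

Next let $\bt\neq\bt'$, and let $n$ be the first position at which either coordinate differs. Then $\zeta(\bt)$ and $\zeta(\bt')$ are within $2\bar\varepsilon_n$ of each other, while $d(\bt,\bt')\geq4^{-n}$. By (i),
\begin{equation}\label{eq-lip}
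\bt\mapsto\Phi(z+\zeta(\bt))\text{ is $\eta$-Lipschitz for every }z\in Z_0.
\end{equation}

\smallskip
\emph{Step 3: The cost and the common signal.} The sets $\zeta(\{\theta=1\})$ and $\zeta(\{\theta=-1\})$ are compact and disjoint. Choose a compact set $Z\subset Z_0$ with $|Z|>0$ whose diameter is smaller than the distance between them. Then the two sets
\[
K^\pm\triangleq K\cap h^{-1}\bigl(Z+\zeta(\{\theta=\pm1\})\bigr)
\]
are compact and disjoint. Take a Lipschitz function $\phi:\sX\to[-1,1]$ that equals $\pm1$ on $K^\pm$, and define
\[
c^0(x,\bu)\triangleq2-\phi(x)\,u_1u_2+\sum_{i=3}^N(1-u_i).
\]
For $z\in Z$, let
\[
P_z\triangleq\int R(\,\cdot\,|z+\zeta(\bt))\,\pi(d\bt).
\]
Since $Z+\zeta(\bt)\subset D$ for every $\bt$, translation invariance gives
\[
\mu'\triangleq\beta\int_ZP_z\,dz\leq\beta\int_DR(\,\cdot\,|\xi)\,d\xi\leq\mu.
\]
Let $\sX_0\triangleq Z\cup\{*\}$, where $*$ is an isolated point. Define $\rP$ to be $\beta P_z(dx)\,dz$ on $\sX\times Z$ and $\mu-\mu'$ on $\sX\times\{*\}$. This is a probability measure with first marginal $\mu$.

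\smallskip
\emph{Step 4: Every policy can be improved.} Let $c$ be as in the statement. For $i\geq3$, changing $u_i$ from $-1$ to $1$ lowers $c$ by at least $2-2\eta$. It is therefore enough to improve a policy $\underline\gamma$ under which $u_i=1$ for all $i\geq3$. On such action profiles,
\[
c-c^0=\psi_0(x)+\psi_1(x)u_1+\psi_2(x)u_2+\psi_{12}(x)u_1u_2.
\]
Each coefficient is an average of four functions $\pm(c-c^0)(\,\cdot\,,\bu)$, so its $BL$-norm is at most $\eta$.

Fix $z=(z_1,z_2)\in Z$. For $i=1,2$, let $\bar u_i(y)\in[-1,1]$ be the mean of $\gamma_i(\,\cdot\,|z,y)$. Define
\begin{align*}
p_i(t)&\triangleq V_i^\sg(\sY_i|z_i+\zeta_i(t)),\\
g_i(t)&\triangleq\int\bar u_i(y)\,V_i^\ac(dy|z_i+\zeta_i(t)),\\
f_i(t)&\triangleq\frac1{p_i(t)}\int\bar u_i(y)\,V_i^\sg(dy|z_i+\zeta_i(t)),\\
\Psi_l(\bt)&\triangleq\int\psi_l(x)\,R(dx|z+\zeta(\bt)),\qquad l\in\{0,1,2,12\}.
\end{align*}
Note that $1-p_i$ is the mass of $V_i^\ac$. By \eqref{eq-lip}, the functions $p_i$, $g_i$ and $\Psi_l$ satisfy the hypotheses of Lemma~\ref{lem-stable}. The function $f_i$ takes values in $[-1,1]$, and it is measurable because $p_if_i+g_i$ is. Let $C^z$ and $C_*^z$ be the functional and the number given by that lemma.

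For $R(\,\cdot\,|z+\zeta(\bt))$-a.e.\ $x$, we have $\phi(x)=\theta(\bt)$ and $W_i(\,\cdot\,|x)=V_i(\,\cdot\,|z_i+\zeta_i(t_i))$. Given such an $x$ and $x_0=z$, the actions $u_1,u_2$ are independent with means $(p_if_i+g_i)(t_i)$. Hence the conditional cost of $\underline\gamma$ given $x_0=z$ is $C^z(f_1,f_2)$.

Define a policy $\underline\gamma^k$ as follows. If $x_0=z\in Z$ and $\delta_i(z_i,y_i)\neq\bot$, then Agent~$i\in\{1,2\}$ plays $\chi_k(\delta_i(z_i,y_i))$. In all other cases the agents follow $\underline\gamma$. By Lemma~\ref{lem-code}, for a.e.\ $z\in Z$ the mean action of Agent~$i$ becomes $(p_i\chi_k+g_i)(t_i)$ for a.e.\ $t_i$, with the same $g_i$ as before. The marginals of $\pi$ are uniform, so the conditional cost of $\underline\gamma^k$ is $C^z(\chi_k,\chi_k)$.

By Lemma~\ref{lem-stable}, this converges to $C^z_*$, which is strictly smaller than the conditional cost of $\underline\gamma$. Since $c$ is bounded and $\mu_0(Z)=\beta|Z|>0$, dominated convergence gives
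\[
\lim_{k\to\infty}J(\underline\gamma^k)<J(\underline\gamma).\qedhere
\]
\end{proof}

\begin{remark}
The common signal equals $*$ with probability $1-\beta|Z|$, which can be made arbitrarily close to one by shrinking $Z$. Since the infimum is not attained, no topology on policies can make $J$ lower semi-continuous with compact sublevel sets.
\end{remark}

The next theorem shows that two singular observations are needed. Its proof uses standard tools. It combines the absolute continuity argument of \cite{MiWe85,Bal88,EiHa23} with measurable selection over $x_0$, along the lines suggested in \cite[Remark 3]{Sal23}.

\begin{theorem}\label{thm-yes}
Suppose that $\sigma\leq1$ almost surely. Then, for every common signal, all Polish action spaces and every admissible cost, there is a deterministic optimal policy.
\end{theorem}

\begin{proof}
Choose the conditional laws $\rP(\,\cdot\,|x_0)$ so that each is carried by the set of states at which at most one $s_i$ is positive. Let $Q(\,\cdot\,|x_0)$ be the resulting conditional law of $\by$, with marginals $Q_i(\,\cdot\,|x_0)$. Put
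\[
\nu_i(\,\cdot\,|x_0)\triangleq\tfrac12\bigl(\mu_i+Q_i(\,\cdot\,|x_0)\bigr).
\]
Suppose that $B\subset\sY$ is null for $\bigotimes_i\nu_i(\,\cdot\,|x_0)$. Then, for each $i$, it is null for $Q_i(\,\cdot\,|x_0)\otimes\bigotimes_{j\neq i}\mu_j$. Hence, for $\rP(\,\cdot\,|x_0)$-a.e.\ $x$ and every $i$, it is null for $W_i(\,\cdot\,|x)\otimes\bigotimes_{j\neq i}\mu_j$. For almost every such $x$, there is an $i$ with $W_j(\,\cdot\,|x)\ll\mu_j$ for all $j\neq i$. Thus $Q(B|x_0)=0$. By the Radon--Nikodym theorem for kernels,
\[
Q(d\by|x_0)=r(x_0,\by)\prod_i\nu_i(dy_i|x_0)
\]
for a jointly measurable $r\geq0$.

Embed $\sU_i$ as a Borel subset of a compact metric space $\bar\sU_i$, and set $c=\infty$ on $\bar\sU\setminus\sU$, where $\bar\sU=\prod_i\bar\sU_i$. By admissibility, $c$ is lower semi-continuous in $\bu\in\bar\sU$. By Fatou's lemma, so is the measurable function
\[
\ell(x_0,\by,\bu)\triangleq r(x_0,\by)\int c(x,x_0,\by,\bu)\,\Pr(dx|x_0,\by),
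\]
where $0\cdot\infty=0$. Let $\Lambda(x_0)$ be the set of tuples $\lambda=(\lambda_i)$ such that $\lambda_i\in\P(\sY_i\times\bar\sU_i)$ has first marginal $\nu_i(\,\cdot\,|x_0)$. These sets are nonempty and weakly compact, and their graph is Borel. The function
\[
M(x_0,\lambda)\triangleq\int\ell(x_0,\by,\bu)\prod_i\lambda_i(dy_i,du_i)
\]
is measurable \cite[Proposition 7.29]{BeSh78}.

If $\lambda^n\to\lambda$ in $\Lambda(x_0)$, then the product measures converge weakly and have a fixed marginal on $\sY$. Along such sequences, the integral of a nonnegative measurable function that is lower semi-continuous in $\bu$ is lower semi-continuous. This is the semi-continuity theorem for Young measures \cite{Bal88,Val94}. So $M(x_0,\,\cdot\,)$ is lower semi-continuous on $\Lambda(x_0)$.

A real Borel function on a Borel set with nonempty compact sections has a Borel minimizing selector if it is lower semi-continuous on each section \cite[Corollary 1]{BrPu73}. Applying this to $\arctan M$ gives a measurable minimizer $\lambda^*(x_0)$. By \cite[Proposition 7.27]{BeSh78}, there are stochastic kernels $\gamma_i^*$ with
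\[
\lambda_i^*(x_0)(dy_i,du_i)=\nu_i(dy_i|x_0)\,\gamma_i^*(du_i|x_0,y_i).
\]
The conditional cost of any policy given $x_0$ is a value of $M(x_0,\,\cdot\,)$ on $\Lambda(x_0)$. Hence $\underline\gamma^*$ is optimal among policies with actions in $\bar\sU$.

If its cost is infinite, every policy is optimal. Otherwise its actions lie in $\sU$ almost surely, and we may replace any action outside $\sU_i$ by a fixed one. Finally, write each action as a measurable function of $(x_0,y_i)$ and an independent uniform seed. By Fubini's theorem, almost every value of the seeds gives a deterministic optimal policy.
\end{proof}

Theorems~\ref{thm-no} and~\ref{thm-yes} together give the following characterization.

\begin{theorem}\label{thm-iff}
Under Assumption~\ref{as1}, the following are equivalent.
\begin{itemize}
\item[(a)] An optimal policy exists for every common signal, all action spaces and every admissible cost.
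\item[(b)] With binary actions, for every common signal, the costs that have an optimal policy are $BL$-dense among the nonnegative bounded Lipschitz costs $c(x,\bu)$.
\item[(c)] $\sigma\leq1$ almost surely.
\end{itemize}
\end{theorem}

\subsection{Two Particular Cases}

\begin{corollary}\label{cor-add}
Let $x$ have a Lebesgue density on $\R^d$. Let $y_i=H_ix+v_i$, where the noises $v_i$ are independent of each other and of $(x,x_0)$. Suppose that the stacked matrix $\binom{H_i}{H_j}$ has full row rank for all $i\neq j$. Then statement (a) of Theorem~\ref{thm-iff} holds if and only if at most one of the $v_i$ fails to have a Lebesgue density.
\end{corollary}

\begin{proof}
Assumption~\ref{as1} holds with $h_i(x)=H_ix$. If $v_i$ has a density, then $W_i$ is dominated and $s_i=0$ a.e. In any case $\mu_i$ has a Lebesgue density, so $s_i(x)$ is, for every $x$, at least the mass of the Lebesgue-singular part of the law of $v_i$.
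\end{proof}

In this corollary the state and observation spaces are Euclidean and the channels are weakly continuous. The counterexample therefore meets every hypothesis of \cite[Theorem 5]{Sal23} except the one on the channels. Taking a Gaussian noise law mixed with a small singular part makes the channels arbitrarily close, uniformly in total variation, to channels that meet that hypothesis too.

The second case is a statement about the channels alone.

\begin{corollary}\label{cor-dom}
Let $V_i$ be arbitrary channels from $\sE_i$ to $\sY_i$. Let $\sX=\prod_i\sE_i$, and let Agent~$i$ observe the $i$th coordinate through $V_i$. Then statement (a) of Theorem~\ref{thm-iff} holds for every product law $\mu$ if and only if at most one $V_i$ is not dominated. In that case it holds for every law $\mu$.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm-yes}. For necessity, let $V$ be a channel on $\sE$ that is not dominated. By Theorem~\ref{thm-no}, it is enough to find $m\in\P(\sE)$ such that, for $m$-a.e.\ $e$, the measure $V(\,\cdot\,|e)$ is not absolutely continuous with respect to $\nu\triangleq\int V(\,\cdot\,|e')\,m(de')$.

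The range of $V$ is not separable in total variation, since otherwise a mixture of a countable dense subset would dominate it. So there are $\varepsilon>0$ and an uncountable $A\subset\sE$ such that every pair of distinct points of $A$ lies in
\[
O\triangleq\{(e,e'):\|V(\,\cdot\,|e)-V(\,\cdot\,|e')\|_{TV}>\varepsilon\}.
\]
Pass to a finer Polish topology with the same Borel sets in which $V$ is weakly continuous \cite[Theorem 13.11]{Kec95}. Then $O$ is open, as total variation is weakly lower semi-continuous. After countably many points are removed, $A$ has no isolated points.

Every open set that meets $A$ now contains the closures of two arbitrarily small open sets that meet $A$ and whose product lies in $O$. Iterating gives a Cantor set $C$ all of whose pairs of distinct points lie in $O$. Let $m$ be an atomless probability measure on $C$. Since $L_1(\nu)$ is separable, only countably many $e\in C$ can satisfy $V(\,\cdot\,|e)\ll\nu$.
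\end{proof}

\begin{remark}
Under a product law in Corollary~\ref{cor-dom}, the private observations are independent. Without the common signal, every cost in Theorem~\ref{thm-no} then has an optimal policy \cite{Yuk20,EiHa23}. The failure is thus caused by the common information.
\end{remark}

\begin{remark}\label{rem-same}
Assumption~\ref{as1} cannot simply be omitted from Theorem~\ref{thm-no}. If $\mu$ is atomless and $y_i=x$ for all $i$, then $\sigma=N$, but the problem is centralized and has an optimal policy.
\end{remark}

\section{A Lower Bound for Finitely Many Prescriptions}

In this section the action spaces are finite, and Assumption~\ref{as1} is not imposed. A \emph{prescription} is a tuple $\lambda=(\lambda_i)$ of stochastic kernels from $\sY_i$ to $\sU_i$. Prescriptions are the actions of the coordinator in \cite{Sal23}.

Let $J_n^*$ be the infimum of $J$ over policies that select one of $n$ prescriptions as a measurable function of $x_0$. The $n$ prescriptions may be chosen for the problem at hand. Keeping $\mu$, the channels and the action spaces fixed, define
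\[
\Delta_n\triangleq\sup\,(J_n^*-J^*),
\]
where the supremum is over all common signals and all lower semi-continuous costs $c:\sX\times\sX_0\times\sU\to[0,1]$. The sequence $\Delta_n$ is nonincreasing.

\begin{theorem}\label{thm-menu}
Let the action spaces be finite, and put $p\triangleq\prod_i(1-1/\#\sU_i)$. Then
\[
p\,\Pr(\sigma\geq1)\leq\lim_{n\to\infty}\Delta_n\leq\Pr(\sigma\geq1).
\]
In particular, if every agent has at least two actions, then $\Delta_n\to0$ if and only if $\sigma=0$ almost surely.
\end{theorem}

The lower bound is a form of the index problem from one-way communication complexity \cite{KrNiRo99}. It hides the state in a list of decoys, a device that is used for another purpose in \cite{KuMiYa26}.

\begin{proof}
\emph{Lower bound.} We may assume that $\Pr(\sigma\geq1)>0$. Write $\mu=\mu^{\rm at}+\beta\mu'$, where $\mu^{\rm at}$ is the atomic part and $\mu'$ is an atomless probability measure. Every $s_i$ vanishes at the atoms of $\mu$, so $\beta>0$.

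Fix an integer $k$ and let $\sX_0=(\sX\times\sU)^k\cup\{*\}$. With probability $1-\beta$, draw $x$ from the normalized atomic part and set $x_0=*$. With probability $\beta$, draw independent pairs $(x^j,{\bf r}^j)$, $j=1,\ldots,k$, where $x^j\sim\mu'$ and ${\bf r}^j$ is independent of $x^j$ and uniform on $\sU$. Let $x_0$ be this list, and let $x$ be one of the $x^j$, chosen uniformly.

Set $c=0$ if $x_0=*$, or if $x=x^j$ and $u_i=r_i^j$ for some $i$ and $j$. Set $c=1$ otherwise. The zero set of $c$ is closed, so $c$ is lower semi-continuous. Almost surely the $x^j$ are distinct.

Consider the policy in which Agent~$i$ plays $r_i^j$ for the first $j$ with $(x^j,y_i)\in S_i$, and plays uniformly at random if there is no such $j$. If $j$ is not the chosen index, then the law of $(x^j,y_i)$ is absolutely continuous with respect to $\mu\otimes\mu_i$, so $(x^j,y_i)\notin S_i$ almost surely. The cost is therefore zero when $\sigma\geq1$. Its conditional mean is $p$ when $\sigma=0$ and $x_0\neq*$. Thus
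\[
J^*\leq p\,\bigl(\beta-\Pr(\sigma\geq1)\bigr).
\]

Given the list, a fixed prescription $\lambda$ has cost
\[
\frac1k\sum_{j=1}^k\ \prod_{i=1}^N\Bigl(1-\int\lambda_i(r_i^j|y)\,W_i(dy|x^j)\Bigr).
\]
The summands are independent, lie in $[0,1]$ and have mean $p$. By Hoeffding's lemma, the expected minimum of $n$ such averages is at least $p-\sqrt{(\log n)/(2k)}$. Hence
\[
J_n^*\geq\beta p-\sqrt{(\log n)/(2k)}.
\]
Letting $k\to\infty$ gives $\Delta_n\geq p\Pr(\sigma\geq1)$ for every $n$.

\smallskip
\emph{Upper bound.} Fix $\varepsilon>0$. By Lusin's theorem, there is a compact set $K$ with $\mu(K)\geq1-\varepsilon$ on which the identities of Lemma~\ref{lem-dec} hold and every map $x\mapsto q_i(\,\cdot\,,x)\in L_1(\mu_i)$ is continuous. For a kernel $\lambda_i$, put
\[
\hat\lambda_i(u|x)\triangleq\int\lambda_i(u|y)\,q_i(y,x)\,\mu_i(dy).
\]
These functions are uniformly bounded and equicontinuous on $K$. By the Arzel\`a--Ascoli theorem, the kernels have a finite $\varepsilon$-net for the pseudometric
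\[
\sup_{x\in K}\sum_{u\in\sU_i}\bigl|\hat\lambda_i(u|x)-\hat\lambda_i'(u|x)\bigr|.
\]
The nets depend neither on the common signal nor on the cost.

Given a policy, replace $\gamma_i(\,\cdot\,|x_0,\,\cdot\,)$ by the first point of the net within distance $\varepsilon$. This choice is measurable in $x_0$, because the supremum may be taken over a countable dense subset of $K$. Given $(x,x_0)$ with $x\in K$, a prescription $\lambda$ produces $\sigma=0$ and the action profile $\bu$ with probability $\prod_i\hat\lambda_i(u_i|x)$. So the replacement changes the expected cost on $\{\sigma=0,\ x\in K\}$ by at most $N\varepsilon$. The complement of this event has probability at most $\Pr(\sigma\geq1)+\varepsilon$. Hence $\Delta_n\leq\Pr(\sigma\geq1)+(N+1)\varepsilon$ for all large $n$.
\end{proof}

\section{Conclusion}

For agents who measure functions of the state with pairwise joint densities, we have found the exact range of private channels for which the existence theorem of \cite{Sal23} holds. Continuity of the channels can be dropped, and one observation at a time may be singular. Once two observations can be singular together, a common signal destroys existence on an open set of Lipschitz costs. For the finite-action problems of the last section, uniform approximation by finitely many prescriptions already fails with one singular observation.

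We have not characterized existence without Assumption~\ref{as1}. By Remark~\ref{rem-same}, the answer there must depend on more than the number of singular observations. A natural first case is that of two agents who measure the same scalar state in independent singular noise.

\end{document}
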